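\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{D_{\mathrm{TV}}}

\title{Perfect Alignment without Determinism\\ in Goal-conditioned Block MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder is perfectly aligned if it gives each latent state its own code, and the same code in every environment. Such encoders are often trained by replaying action sequences across environments, which presumes that a replay revisits the same states. For arbitrary temporally correlated distractors, the existing guarantee for recovering the state from replays requires transition noise $O(1/(SH))$, with $S$ states and horizon $H$. We show that any constant noise below $1/2$ can be tolerated, and that this threshold is sharp. If every state is the majority outcome of some transition and the replays cover the states, a loss on pairs of consecutive frames learns a perfect alignment from polynomially many reward-free episodes. This gives near-optimal goal reaching in unseen environments. Any method based on single frames needs exponentially many episodes. We then treat arbitrary dynamics. Every latent MDP has a unique \emph{core}, which is its minimal model under every distractor, and perfect alignment is identifiable exactly when the MDP is a core without symmetries. One learner attains the optimal sample complexity of every such MDP up to a polynomial.
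\end{abstract}

\section{Introduction}

An agent that acts from images should behave in the same way when the lighting changes or a video plays behind it. A goal-conditioned agent needs more: it must recognize that a goal image taken in one environment shows the same state as an observation in another. Han et al.~\cite{han} formalized this setting as the Goal-conditioned Block MDP (GBMDP) and called the required property of the encoder \emph{perfect alignment}. They train for it by \emph{aligned sampling}, which replays action sequences in several environments and matches the resulting frames.

That method assumes nearly deterministic transitions, and later work that aligns representations by replay assumes determinism as well \cite{ricciardi,maiorca}. So does the theory of state recovery under temporally correlated distractors. Efroni et al.~\cite{efroni} allow noise $1/(4SH)$ per step, so that most episodes contain no slip at all, and \cite{lamb,acdf,steel} allow none.

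Constant noise creates two difficulties. First, the state forgets the replayed actions at an exponential rate, so action sequences no longer name states. Second, the state itself begins to resemble a distractor. One can try to carry the names forward one step at a time, but then the error can grow by a constant factor per step, and the encoder can drift from the robot to the background without a visible mistake at any step. It is not even clear that the observations single out one latent state.

Our contributions are as follows.
\begin{enumerate}
\item We prove that perfect alignment is learnable from polynomially many replayed episodes under constant noise and arbitrary distractors (Theorem~\ref{thm:main}). The proof finds a measure of misalignment whose errors add over the horizon instead of multiplying. Goal reaching in unseen environments follows (Corollary~\ref{cor:goal}).
\item For arbitrary stochastic dynamics, we prove that the minimal latent model is unique up to isomorphism and independent of the distractors. We deduce an exact criterion for perfect alignment to be identifiable (Theorem~\ref{thm:core}), and we determine its sample complexity for each MDP up to a polynomial (Theorem~\ref{thm:opt}).
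\item We show that the threshold $1/2$, the second frame, and both terms of our loss are necessary (Proposition~\ref{prop:ablate}).
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

We use a finite-horizon version of the GBMDP. A \emph{latent MDP} $M$ has layers $\gS_0=\{s_0\},\gS_1,\dots,\gS_H$ of size at most $S$, a set of $A$ actions, and kernels $p_t(s'|s,a)$. Every state has positive probability under some action sequence. A random start is modeled by a first transition that ignores the action. There are no rewards.

In each episode an environment $e$ is drawn, together with environmental factors $b_0,\dots,b_H$, and the agent observes $x_t=x^e_t(s_t,b_t)\in\gX$. We collect this randomness in the \emph{rendering}
\[
F=(F_0,\dots,F_H),\qquad F_t=x^e_t(\cdot,b_t):\gS_t\to\gX .
\]
Renderings are i.i.d.\ across episodes and independent of the transition noise and of the agent's randomness. Their law is otherwise arbitrary. In particular, distractors need not mix, and $e$ need not be observed. The law of $e$ may be uniform on a few training environments, or it may be a population from which no environment is drawn twice.

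An \emph{encoder} $\Phi$ is a sequence of maps $\Phi_t:\gX\to\gZ_t$ with $|\gZ_0|=1$ and $|\gZ_t|\le S$. Its \emph{size} is $\sum_t|\gZ_t|$. Sequences of maps are composed, and applied to trajectories, layer by layer. The block assumption says that some encoder $\Phi^*$, with $\gZ_t=\gS_t$, satisfies $\Phi^*F=\id$. The learner has a finite class $\gC$ of encoders that contains $\Phi^*$.

\begin{definition}[Misalignment]
Let $\Mis(\Phi)=\min_c\Pb(\Phi F\ne c)$, where $c$ ranges over sequences of injections $c_t:\gS_t\to\gZ_t$. If there is no such sequence, let $\Mis(\Phi)=1$.
\end{definition}

Thus $\Mis(\Phi)\le\epsilon$ means that $\Phi$ is a perfect alignment in the sense of \cite{han}, on all states of all layers at once, over a set of renderings of probability at least $1-\epsilon$.

\paragraph{Aligned sampling.} In each episode an action sequence $w=a_{0:H-1}$ is drawn from a law $\nu$, the same for all environments, and played without feedback. Hence $F$ is independent of $(w,s_{0:H})$. The \emph{coverage} of $\nu$ is
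\[
\mu=\min_{t<H,\,s,\,a}\Pb(s_t=s,\ a_t=a).
\]

\begin{definition}[Margin]
The margin of $M$ is the largest $\sigma\in[0,1]$ such that, for all $t<H$ and $f:\gS_{t+1}\to\mathbb R$,
\[
\max_{s,a}\Big|\sum_{s'}p_t(s'|s,a)f(s')\Big|\ge\sigma\|f\|_\infty .
\]
\end{definition}

We say that $M$ has \emph{noise $\eta$} if every state after the first layer is the outcome of some pair $(s,a)$ with probability at least $1-\eta$. Considering the state where $|f|$ is largest gives $\sigma\ge1-2\eta$. The margin also covers much noisier systems. If a deterministic system replaces the action by a uniform one with probability $r<1$, then $\sigma\ge(1-r)/(1+r)$. In general, $\sigma>0$ means that each transition matrix has full column rank. Taking $f$ to be an indicator shows that every state has probability at least $\sigma\mu$.

\section{Method}

We first give the loss and its guarantee, then apply it to goal reaching, and finally remove the margin assumption. All proofs are in Appendix~\ref{apx:proof}. Logarithms are natural.

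\subsection{Learning Perfect Alignment from Two Frames}

For encoders $\Phi$ and $\Psi$, write $z_t=\Phi_t(x_t)$ and $y_t=\Psi_t(x_t)$. Using conditional mutual information, define
\begin{equation}\label{eq:loss}
\ell_t(\Phi,\Psi)=\underbrace{I(a_t,z_{t+1};\,y_t\mid z_t)}_{\text{forward}}+\underbrace{I(z_t,a_t;\,y_{t+1}\mid z_{t+1})}_{\text{backward}},
\qquad L(\Phi)=\max_{\Psi\in\gC,\ t<H}\ell_t(\Phi,\Psi).
\end{equation}
The loss asks that the code of a frame retain everything in that frame which helps to predict the neighboring code and the action between them. It does not reward codes for being predictable, since a distractor may be more predictable than the state.

We have $L(\Phi^*)=0$. Indeed, given $s_t$, the variable $y_t$ is a function of $F$, and $F$ is independent of all states and actions. For the backward term it is essential that replay uses no feedback.

\paragraph{Algorithm.} Collect $n$ episodes by aligned sampling and let $\hat L$ be the loss under their empirical law. Put
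\[
D=S^3A\log(n+1)+\log(2H|\gC|/\delta).
\]
Return an encoder $\hat\Phi$ of smallest size among those $\Phi\in\gC$ with $\hat L(\Phi)\le2D/n$. The algorithm does not need $\sigma$, $\mu$ or the sizes of the layers.

\begin{theorem}\label{thm:main}
For every latent MDP with margin $\sigma>0$, every replay law with coverage $\mu>0$ and every law of renderings, with probability at least $1-\delta$,
\[
\Mis(\hat\Phi)\le\epsilon_n:=\frac{2^{15}SH^3D}{\sigma^2\mu^3\,n}.
\]
For noise $\eta<1/2$ the bound holds with $\sigma=1-2\eta$.
\end{theorem}

The important feature is that $\sigma$ is not raised to the power $H$. To see why, let $R_t$ be the operator that takes a function of $s_t$, conditions it on $z_t$, and conditions the result on $s_t$ again. It is the identity exactly when $z_t$ determines $s_t$. If the loss vanishes, the transition operator intertwines $R_{t+1}$ with $R_t$. That operator is injective, so every eigenvalue of $R_{t+1}$ is an eigenvalue of $R_t$. Because these operators are self-adjoint, a small loss moves the eigenvalues only slightly. The factor $1/\sigma$ therefore multiplies the new error of each step and never the inherited error. Lemma~\ref{lem:angle} makes this precise.

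\subsection{Goal Reaching in Unseen Environments}

Estimate the transitions between codes by counting on the same episodes. Given a deadline $h$ and a goal image $x_g$, compute in the estimated MDP a policy that maximizes the probability of $z_h=\hat\Phi_h(x_g)$, and run it through $\hat\Phi$.

\begin{corollary}\label{cor:goal}
With probability at least $1-\delta$, the following holds for all $h$ and $g\in\gS_h$. Let the agent act under a fresh rendering $F$, with goal image $F'_h(g)$ from another fresh rendering $F'$. Then $\Pb(s_h=g)$ is within
\[
2H\sqrt{D/(\mu n)}+3\epsilon_n/\mu
\]
of the optimum for an agent that knows $M$, $g$ and the current state.
\end{corollary}

The generalization bound of \cite{han} contains terms that depend on the unknown quality of the encoder in the test environment. Corollary~\ref{cor:goal} has no such term, under our assumption that training and test environments come from one population.

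A covering law $\nu$ need not be supplied in advance.

\begin{corollary}\label{cor:explore}
Suppose that the margin is at least $\sigma$ and that each state is reached with probability at least $r$ by some unknown action sequence. Given $\sigma$ and $r$, a learner can attain $\Mis\le\epsilon$ with probability $1-\delta$ from $\mathrm{poly}(S,A,H,1/\sigma,1/r,1/\epsilon,\log(|\gC|/\delta))$ replayed episodes.
\end{corollary}

\subsection{Identifiability Theory for GBMDP}

We now allow arbitrary dynamics. A \emph{model} is a triple $(M,F,\Phi)$ of a latent MDP, a random rendering and an encoder with $\Phi F=\id$. Two models are \emph{equivalent} if they give the same law of $x_{0:H}$ under every action sequence. They then agree under every feedback policy, which only reweights these laws by its action probabilities. A model is \emph{minimal} if no equivalent model has fewer states. An \emph{isomorphism} of latent MDPs is a sequence of bijections between layers that preserves the kernel of each action.

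Call $M$ \emph{identifiable} if, whenever $(M,F,\Phi)$ is equivalent to a model $(M',F',\Phi')$ with no more states, $\Phi'$ has misalignment zero under $F$. There are two evident obstacles. A symmetry of $M$ may be applied in some environments and not in others. Also, part of the state may be imitable by a distractor, as happens when $M$ is a product with an uncontrolled chain. The next theorem shows that the imitable part can always be removed, in essentially one way, and that there is no third obstacle.

\begin{theorem}\label{thm:core}
For every latent MDP $M$ there are a latent MDP $M^\circ$, its \emph{core}, and surjections $q_t:\gS_t\to\gS^\circ_t$ with the following properties.
\begin{enumerate}
\item[(i)] Every model $(M,F,\Phi)$ is equivalent to a model with latent MDP $M^\circ$ and encoder $q\Phi$. The latent MDP of every equivalent minimal model is isomorphic to $M^\circ$.
\item[(ii)] If $(M^\circ,F,\Phi)$ and $(M^\circ,F',\Phi')$ are equivalent, then $\Phi'F$ is almost surely an automorphism of $M^\circ$.
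\item[(iii)] For each $g\in\gS_h$, an optimal policy for reaching $q_h(g)$ in $M^\circ$, run through $q$, is optimal for reaching $g$ in $M$.
\item[(iv)] $M$ is identifiable if and only if it is a \emph{rigid core}, meaning that $M=M^\circ$ and its only automorphism is the identity.
\end{enumerate}
\end{theorem}

Since $M^\circ$ does not depend on $F$, minimal models fitted separately in different environments have isomorphic dynamics.

To quantify identifiability, assume that some layer has two or more states. Let $k$ range over random sequences of maps $k_t:\gS_t\to\gS_t$, independent of $w\sim\nu$ and of the trajectory $s$. Define
\begin{equation}\label{eq:delta}
\Delta=\min_{k:\ \Pb(k=\id)=0}\TV\big(\mathrm{Law}(w,s,k(s)),\ \mathrm{Law}(w,k(s),s)\big),
\qquad \rho=\min_{t,v}\Pb(s_t=v).
\end{equation}
Both numbers depend only on $M$ and $\nu$.

\begin{theorem}\label{thm:opt}
Let $\rho>0$ and $\epsilon,\delta\in(0,1)$.
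\begin{enumerate}
\item[(i)] If $\nu$ has full support, then $\Delta>0$ if and only if $M$ is a rigid core.
\item[(ii)] There are an absolute constant $C$ and a learner, given $\nu,\rho,\epsilon,\delta$ but not $M$, that attains $\Mis\le\epsilon$ with probability at least $1-\delta$ whenever
\[
n\ge C\Big(\frac{SH}{\Delta\rho\epsilon}\Big)^2\big(S^2AH\log(nSH)+\log(|\gC|/\delta)\big).
\]
\item[(iii)] Suppose that $\Delta<\rho/2$. A learner that attains $\Mis\le\rho/8$ with probability $2/3$ for every law of renderings needs $n\ge2/(3\Delta)$ episodes from $\nu$. This holds even if it knows $M$ and $|\gC|=2$.
\end{enumerate}
\end{theorem}

Consequently, if $n^*$ episodes suffice for the task in (iii), then one learner handles unknown dynamics and any finite class with a number of episodes polynomial in $n^*,S,A,H,1/\rho,1/\epsilon$ and $\log(|\gC|/\delta)$.

\section{Design Evaluation}

We evaluate the ingredients of Theorem~\ref{thm:main} on an example where the effect of removing each one can be computed. Actions and states are signs, $\nu$ is uniform, and
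\[
s_1=a_0\xi_0,\qquad s_{t+1}=s_t\xi_t\quad(t\ge1),
\]
where the $\xi_t$ are independent signs of mean $\lambda=1-2\eta$. This MDP has noise $\eta$, and $\mu\ge1/4$.

\begin{prop}\label{prop:ablate}
Each statement holds for this MDP with a class of two encoders of the same size. In (a)--(c), $\eta\in(0,1/2)$ is fixed.
\begin{enumerate}
\item[(a)] \textbf{One frame.} Suppose that a learner sees one frame per episode, at an adaptively chosen environment, action sequence and step. If $\lambda^H\le1/2$, it needs at least $\lambda^{-2H}/18$ episodes to guarantee $\Mis<1/2$ with probability $2/3$, even with two static environments.
\item[(b)] \textbf{Forward term only.} An encoder with $\Mis=1$ can have loss zero.
\item[(c)] \textbf{Backward term only.} An encoder with $\Mis\ge1/2$ can have loss $e^{-\Omega(H)}$.
\item[(d)] \textbf{Noise $1/2$.} If $\eta=1/2$, no learner guarantees $\Mis<1/2$ with probability $2/3$ from any number of full episodes.
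\end{enumerate}
\end{prop}

The population MMD loss of \cite{han} and the path classifier of \cite{efroni} depend only on the law of one frame given the actions, so (a) describes the information available to both. Part (c) exhibits the gradual drift described in the introduction.

\section{Related Work}

\textbf{Alignment across environments:} The GBMDP, perfect alignment and aligned sampling are due to Han et al.~\cite{han}. They bound the cross-environment distance between codes by their loss, but give no finite-sample guarantee for perfect alignment. Replay supplies paired observations for policy stitching in deterministic environments \cite{ricciardi,maiorca}. Liu et al.~\cite{liu} transfer from a known deterministic simulator to a perturbed Block MDP.

\textbf{Latent state recovery:} When observation noise is independent over time, states can be recovered under stochastic dynamics from backward probabilities \cite{du}, or from forward and backward kinematics \cite{misra}. Our loss uses the same two directions, as does bidirectional self-prediction \cite{tang}. For correlated distractors the closest result is that of Efroni et al.~\cite{efroni}. It needs noise at most $1/(4SH)$, but it is oracle-efficient and needs no rank condition, since it can ignore states reached only by noise. The guarantees of \cite{lamb,acdf,steel} concern deterministic latent dynamics. Levine et al.~\cite{acdf} point out that factorizations need not be unique and seek one with fewest states. Their encoders are time-homogeneous, whereas Theorem~\ref{thm:core} concerns layered ones. Mhammedi et al.~\cite{mhammedi} optimize rewards under stochastic dynamics using a simulator with resets. Recent identifiability results for predictive losses \cite{mikulasch,zhang} concern continuous latent variables.

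\textbf{Mathematical tools:} Lemma~\ref{lem:angle} is in the spirit of subspace perturbation theory \cite{davis}, and stochastic intertwiners appear in fractional graph isomorphism \cite{ramana}. The core is modeled on the core of a graph \cite{hell}, and its construction adapts the classical analysis of convolution powers on semigroups \cite{rosenblatt}. Theorem~\ref{thm:opt} uses tests between convex sets of laws, following Le Cam and Birg\'e \cite{lecam,birge}.

\section{Conclusion}

Aligned sampling does not need replays to revisit the same states. It needs the actions to be independent of the distractors, and it needs consecutive frames to be used together. Under a one-step rank condition this yields perfect alignment with polynomial sample complexity. For arbitrary dynamics, the core describes exactly what can be identified.

Our guarantees are statistical: the learners search over the encoder class, and we have not optimized the polynomial factors. They also depend on how well fixed action sequences reach the states. We do not treat states that can be reached reliably only with feedback.

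\appendix
\section{Proofs and Discussions}\label{apx:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Random variables in this subsection take finitely many values. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Define
\[
\theta(U|V)=\max_{f:\ \|f(U)\|>0}\frac{\|f(U)-\E[f(U)|V]\|}{\|f(U)\|}.
\]
This is the sine of the largest angle between a function of $U$ and the space of functions of $V$.

\begin{lemma}\label{lem:angle}
Let $U,V,U',V'$ have any joint law. Let $f'=f'(U')$ attain $\theta(U'|V')$, and suppose that $f=\E[f'|U]$ is nonzero. Put $K=\|f\|_\infty\|f'\|_\infty/\|f\|^2$ and
\[
J=I(V';U|V)+I(U';V|U)+I(V;U'|V')+I(U;V'|U').
\]
Then $\theta(U'|V')\le\theta(U|V)+2K\sqrt J$.
\end{lemma}

\begin{proof}
For any variables $X,Y,W$ and functions $h=h(X)$, $g=g(Y)$, we have
\begin{equation}\label{eq:pinsker}
|\langle h-\E[h|W],\,g\rangle|\le\|h-\E[h|W]\|\;\|g\|_\infty\sqrt{2I(Y;X|W)}.
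\end{equation}
Indeed, $h-\E[h|W]$ is a function of $(X,W)$ that is orthogonal to functions of $W$. We may therefore replace $g$ by $\E[g|X,W]-\E[g|W]$, whose norm is at most $\|g\|_\infty\sqrt{2I(Y;X|W)}$ by Pinsker's inequality.

Write $\theta=\theta(U|V)$ and $\theta'=\theta(U'|V')$. Let $P,Q,P',Q'$ be the conditional expectations given $U,V,U',V'$. The function $f'$ is a top eigenvector of the self-adjoint operator $P'(1-Q')$ on functions of $U'$, so $P'Q'f'=(1-\theta'^2)f'$. Also $\langle f,f'\rangle=\|f\|^2$ and $\langle PQf,f'\rangle=\langle Qf,f\rangle=\|Qf\|^2$. We can thus expand one inner product in two ways:
\begin{align*}
\langle Qf,Q'f'\rangle&=(1-\theta'^2)\|f\|^2+\langle f,(1-P')Q'f'\rangle-\langle(1-Q)f,Q'f'\rangle,\\
\langle Qf,Q'f'\rangle&=\|Qf\|^2+\langle(1-P)Qf,f'\rangle-\langle Qf,(1-Q')f'\rangle .
\end{align*}
Since $\|Qf\|^2\ge(1-\theta^2)\|f\|^2$, it follows that
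\begin{align*}
(\theta'^2-\theta^2)\|f\|^2\le{}&|\langle(1-Q)f,Q'f'\rangle|+|\langle(1-P)Qf,f'\rangle|\\
&+|\langle(1-Q')f',Qf\rangle|+|\langle(1-P')Q'f',f\rangle| .
\end{align*}
As $f$ is a function of $U$, we have $\|(1-P)Qf\|\le\|Qf-f\|\le\theta\|f\|_\infty$. In the same way, $\|(1-P')Q'f'\|\le\|Q'f'-f'\|\le\theta'\|f'\|_\infty$. Apply \eqref{eq:pinsker} to the four terms. It produces the four summands of $J$, in order. Conditional expectation does not increase the sup norm, and $\sqrt{2a}+\sqrt{2b}\le2\sqrt{a+b}$, so
\[
(\theta'^2-\theta^2)\|f\|^2\le2\sqrt J\,(\theta+\theta')\|f\|_\infty\|f'\|_\infty .
\]
Divide by $(\theta+\theta')\|f\|^2$. The case $\theta+\theta'=0$ is trivial.
\end{proof}

The next lemma uses neither the Markov property nor independence, so it applies to empirical laws.

\begin{lemma}\label{lem:chain}
Take any joint law of states $s_t$, codes $z_t=\Phi_t(x_t)$ and actions $a_t$, with $s_0$ constant. Suppose that it has coverage at least $\mu>0$, that its kernels $\Pb(s_{t+1}|s_t,a_t)$ have margin at least $\sigma>0$, and that $\ell_t(\Phi,\Phi^*)\le\beta$ and $\ell_t(\Phi^*,\Phi)\le\beta$ for all $t$. Then there are maps $d_t:\gZ_t\to\gS_t$ such that, for all $t$ and $s$,
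\[
\Pb(d_t(z_t)\ne s\mid s_t=s)\le\frac{32H^2\beta}{\sigma^2\mu^3}.
\]
\end{lemma}

\begin{proof}
Let $\theta_t=\theta(s_t|z_t)$, so that $\theta_0=0$. We apply Lemma~\ref{lem:angle} twice per step.

First take $U=s_t$, $V=z_t$, $U'=(s_t,a_t)$ and $V'=(z_t,a_t)$. Both squared norms in the definition of $\theta(U'|V')$ split as sums over the value of $a_t$. Hence there is a maximizer $f'=h(s_t)\mathbf 1\{a_t=a\}$ supported on one action, and then $f=h(s_t)\Pb(a|s_t)$. Coverage gives $\|f\|\ge\sqrt\mu\|f\|_\infty$. It also gives $\|f\|\ge\mu\|f'\|_\infty$, because $\sqrt{\Pb(s)}\,\Pb(a|s)\ge\Pb(s,a)$. Thus $K\le\mu^{-3/2}$. The information term is
\[
J_1=I(a_t;s_t|z_t)+I(a_t;z_t|s_t).
\]

Next take $U=(s_t,a_t)$, $V=(z_t,a_t)$, $U'=s_{t+1}$ and $V'=z_{t+1}$. Now $\|f\|_\infty\ge\sigma\|f'\|_\infty$ and $\|f\|^2\ge\mu\|f\|_\infty^2$, so $K\le1/(\sigma\mu)$. The information term is
\[
J_2=I(z_{t+1};s_t|z_t,a_t)+I(s_{t+1};z_t|s_t,a_t)+I(z_t,a_t;s_{t+1}|z_{t+1})+I(s_t,a_t;z_{t+1}|s_{t+1}).
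\]
By the chain rule, $J_1+J_2=\ell_t(\Phi,\Phi^*)+\ell_t(\Phi^*,\Phi)\le2\beta$. Therefore
\[
\theta_{t+1}\le\theta_t+\frac{2(\sqrt{J_1}+\sqrt{J_2})}{\sigma\mu^{3/2}}\le\theta_t+\frac{4\sqrt\beta}{\sigma\mu^{3/2}},
\]
and $\theta_t^2\le16H^2\beta/(\sigma^2\mu^3)$ for every $t$.

Let $d_t(z)$ be a most likely state given $z_t=z$. Fix $s$ and put $\pi=\Pb(s_t=s|z_t)$. If $d_t(z_t)\ne s$, then $\pi\le1/2$. Hence
\[
\Pb(s_t=s,\ d_t(z_t)\ne s)\le2\E[\pi(1-\pi)]=2\|\mathbf 1\{s_t=s\}-\pi\|^2\le2\theta_t^2\,\Pb(s_t=s).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
Let $\gC'\subseteq\gC$ contain $\Phi^*$, and let $SH\alpha<1$. Suppose that each $\Phi\in\gC'$ has maps $d_t$ with $\Pb(d_t(z_t)\ne s\mid s_t=s)\le\alpha$ under aligned sampling, for all $t$ and $s$. Then any member of $\gC'$ of smallest size has bijective maps $d_t$ and satisfies $\Mis(\Phi)\le\Pb(\Phi F\ne d^{-1})\le SH\alpha$.
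\end{lemma}

\begin{proof}
As $F$ is independent of $s_t$, the hypothesis says that $\Pb(d_t\Phi_tF_t(s)\ne s)\le\alpha$. A union bound gives $\Pb(d\Phi F\ne\id)\le SH\alpha<1$. So each $d_t$ is onto, and $|\gZ_t|\ge|\gS_t|$. Since $\Phi^*\in\gC'$, a member of smallest size has equality in every layer. Its maps $d_t$ are then bijections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon_n<1$, so that $D/n\le\sigma^2\mu/16$. The empirical law $\hat\Pb$ of $n$ i.i.d.\ samples on $m$ values satisfies $\mathrm{KL}(\hat\Pb\|\Pb)\le u$ except with probability $(n+1)^me^{-nu}$ \cite[Theorem 11.2.1]{cover}. Apply this to $(s_t,a_t,s_{t+1},y_t)$ and to $(s_t,a_t,s_{t+1},y_{t+1})$, for all $t<H$ and $\Psi\in\gC$. With probability at least $1-\delta$, all these divergences are at most $D/n$. We work on this event, which has three consequences.

First, if $X$ and $Y$ are independent given $W$ under $\Pb$, then the chain rule shows that their conditional mutual information under $\hat\Pb$ is at most $\mathrm{KL}(\hat\Pb\|\Pb)$. Hence $\hat L(\Phi^*)\le2D/n$.

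Second, the squared Hellinger distance is at most the divergence. Every event $B$ determined by one of the tuples therefore satisfies
\begin{equation}\label{eq:hell}
\Big|\sqrt{\hat\Pb(B)}-\sqrt{\Pb(B)}\Big|\le\sqrt{D/n}.
\end{equation}
In particular, the empirical coverage is at least $\mu/2$.

Third, by the chain rule and Pinsker's inequality, the empirical kernels satisfy
\begin{equation}\label{eq:kernel}
\|\hat p_t(\cdot|s,a)-p_t(\cdot|s,a)\|_1\le2\sqrt{D/(\mu n)}\le\sigma/2 .
\end{equation}
So the empirical margin is at least $\sigma/2$.

Let $\Phi$ satisfy $\hat L(\Phi)\le2D/n$. Lemma~\ref{lem:chain} applies to $\hat\Pb$ with $\beta=2D/n$. It gives maps $d_t$ with
\begin{equation}\label{eq:emp}
\hat\Pb(d_t(z_t)\ne s\mid s_t=s)\le\alpha:=\frac{2^{11}H^2D}{\sigma^2\mu^3n}.
\end{equation}
Since $\Pb(s_t=s)\ge\sigma\mu\ge D/n$, \eqref{eq:hell} gives $\hat\Pb(s_t=s)\le4\Pb(s_t=s)$. Using \eqref{eq:hell} again,
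\[
\Pb(s_t=s,\ d_t(z_t)\ne s)\le2\alpha\hat\Pb(s_t=s)+2D/n\le9\alpha\,\Pb(s_t=s).
\]
Lemma~\ref{lem:size} now gives $\Mis(\hat\Phi)\le9SH\alpha\le\epsilon_n$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:goal} and~\ref{cor:explore}}

\begin{proof}[Proof of Corollary~\ref{cor:goal}]
Assume that $\epsilon_n<1$, work on the event above, and identify codes with states through $d$. By \eqref{eq:emp}, at most a fraction $2\alpha$ of the transitions at step $t$ are mislabeled. For each $(s,a)$, the vector of empirical frequencies of $(s,a,\cdot)$ thus changes by at most $4\alpha$ in $\ell_1$. Its mass under the true labels is at least $\mu/2$, so the normalized vector changes by at most $16\alpha/\mu$. By \eqref{eq:kernel}, every estimated transition law is within
\begin{equation}\label{eq:model}
u=2\sqrt{D/(\mu n)}+16\alpha/\mu
\end{equation}
of the truth in $\ell_1$. A step-by-step coupling shows that the probability of reaching a state under any policy is estimated to within $Hu/2$. So the planned latent policy is within $Hu$ of optimal.

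With probability at least $1-2\epsilon_n$, both $\hat\Phi F$ and $\hat\Phi F'$ equal $d^{-1}$. This event is independent of the transition noise, and on it the agent executes the latent policy planned for $g$. The loss is at most $Hu+2\epsilon_n$, and $16H\alpha\le\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explore}]
Suppose that for each state in layers $0,\dots,h-1$ we have a sequence that reaches it with probability at least $r/2$. For $h=1$ the empty sequence suffices. Choose one of these sequences uniformly and extend it by uniform actions. This has coverage at least $r/(2SAH)$ for the MDP truncated at layer $h$. Run the algorithm on that MDP, with confidence parameter $\delta/H$ and enough fresh episodes that $\epsilon_n\le\epsilon$ and $u\le r/(2H)$ in \eqref{eq:model}. All reaching probabilities are then estimated to within $r/4$. For each state in layer $h$, the best sequence in the estimated MDP therefore reaches it with probability at least $r/2$. Continue until $h=H$.
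\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

A \emph{simulation} from $M$ to $M'$ is a random sequence $k$ of maps $k_t:\gS_t\to\gS'_t$ with the following property. For every $w$, if $s$ is an independent trajectory of $M$ under $w$, then $k(s)$ has the law of a trajectory of $M'$ under $w$. Mixtures, limits and independent compositions of simulations are simulations. If $(M,F,\Phi)$ and $(M',F',\Phi')$ are equivalent, then $\Phi'F$ and $\Phi F'$ are simulations in the two directions. Call $M$ \emph{reduced} if every simulation from $M$ to itself is almost surely bijective.

We write $\sim$ for equality in law and $\mathcal H$ for entropy. We will use the following fact twice. If $W$ is independent of a trajectory $u$ and determines a bijection $g$, then
\begin{equation}\label{eq:entropy}
\mathcal H(g(u))\ge\mathcal H(g(u)\mid W)=\mathcal H(u),
\end{equation}
with equality only if $g(u)$ is independent of $W$.

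\begin{lemma}\label{lem:retract}
For every $M$ there are a reduced MDP $M^\circ$, fixed surjections $q_t:\gS_t\to\gS_t^\circ$, and a simulation $\iota$ from $M^\circ$ to $M$ with $q\iota=\id$. Either $M^\circ=M$ or $M^\circ$ has fewer states.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the union of the supports of all simulations from $M$ to itself. It is a finite monoid under composition. By mixing, some simulation has a law $\kappa$ whose support is all of $\Sigma$. Let $\bar\kappa$ be a limit point of the averages $\frac1N\sum_{j=1}^N\kappa^{*j}$ of its convolution powers. Let $K\sim\bar\kappa$ and $k\sim\kappa$ be independent. Then $K$ is a simulation, and $Kk\sim K$.

\emph{Step 1: $Kf$ is a simulation for every fixed $f\in\Sigma$.} Fix $w$ and a function $h$ of trajectories, and put $G(f)=\E\,h(Kf(s))$. Since $k(s)\sim s$, we have $G(f)=\E\,G(fk)$. Since $Kk\sim K$, we have $G(f)=\E\,G(kf)$. Let $f_+$ maximize $G$ on $\Sigma$ and let $f_-$ minimize it. As $\kappa$ has full support, the first identity gives $G(f_+f_-)=G(f_+)$, and the second gives $G(f_+f_-)=G(f_-)$. So $G$ is constant, with value $G(\id)=\E\,h(s)$.

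\emph{Step 2: construction of $q$ and $\iota$.} The \emph{rank} of $f$ is $\sum_t|f_t(\gS_t)|$. Every element of a finite monoid has an idempotent power, so $\Sigma$ contains an idempotent $q$ whose rank is smallest in $\Sigma$. Put $\gS_t^\circ=q_t(\gS_t)$ and $u=q(s)$. The rank of $qKq$ is at least that of $q$. Hence the restriction $g$ of $qK$ to the sets $\gS_t^\circ$ is a bijection.

By Step 1, $K(u)\sim s$, and so $g(u)\sim u$. By \eqref{eq:entropy}, $g(u)$ is independent of $K$. Put $\iota=Kg^{-1}$. Its law does not depend on $w$, it satisfies $q\iota=\id$, and $\iota(g(u))=K(u)\sim s$. It follows that $\iota(u)\sim s$ whenever $\iota$ and $u$ are independent.

\emph{Step 3: $u$ is the trajectory of an MDP.} Realize $s$ as $\iota(u)$ with $\iota$ independent of $u$, so that $q(s)=u$. For each $v\in\gS^\circ_t$ fix a state $\bar v$ with $\Pb(\iota_t(v)=\bar v)>0$. Condition on a history $u_{0:t}$ that ends in $v$. The further event $s_t=\bar v$ is then an event about $\iota$, so conditioning on it does not change the law of $u_{t+1}$. By the Markov property of $s$, this law is the image of $p_t(\cdot|\bar v,a_t)$ under $q_{t+1}$. It depends only on $(v,a_t)$ and defines the kernel of $M^\circ$. Every state of $M^\circ$ is reachable, as the image of a reachable state.

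\emph{Step 4: $M^\circ$ is reduced.} If $j$ is a simulation from $M^\circ$ to itself, then $\iota jq$ is one from $M$ to itself. Its rank is at least that of $q$, so $j$ is bijective. Finally, if $q$ has full rank, then it is an idempotent bijection, so $q=\id$ and $M^\circ=M$.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $M_1$ and $M_2$ be reduced. If $k$ is a simulation from $M_1$ to $M_2$ and $k'$ is one from $M_2$ to $M_1$, then $k$ is almost surely an isomorphism.
\end{lemma}

\begin{proof}
Take $k$ and $k'$ independent. Both $k'k$ and $kk'$ are bijective, so $k$ and $k'$ are bijective. Fix $w$. Applying \eqref{eq:entropy} in both directions shows that the two trajectory laws have equal entropy. Hence $k(s)$ is independent of $k$. Each value of $k$ therefore carries the trajectory law of $M_1$ to that of $M_2$, for every $w$. Every state-action pair has positive probability under some $w$, so each value of $k$ preserves the kernels.
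\end{proof}

\begin{lemma}\label{lem:swap}
$M$ fails to be a rigid core if and only if there is a random $k$, with $\Pb(k=\id)=0$, such that $(s,k(s))\sim(k(s),s)$ for every $w$.
\end{lemma}

\begin{proof}
Such a $k$ is a simulation from $M$ to itself. For a rigid core, Lemma~\ref{lem:iso} with $k'=\id$ shows that the only such simulation is the identity. Conversely, if $g\ne\id$ is an automorphism, take $k$ uniform on $\{g,g^{-1}\}$. If $M\ne M^\circ$, take $k=\iota q$, which is never bijective. Then $(s,k(s))\sim(\iota_1(u),\iota_2(u))$ for independent copies $\iota_1,\iota_2$ of $\iota$, and this law is symmetric.
\end{proof}

Given a random $k$ with $\Pb(k=\id)=0$, let $\tilde k$ equal $\id$ or $k$ with probability $1/2$ each. The \emph{twin models} of $k$ have latent MDP $M$ and observations that are pairs of states. The first renders $v\in\gS_t$ as $(v,\tilde k_t(v))$ and decodes the first coordinate. The second renders it as $(\tilde k_t(v),v)$ and decodes the second coordinate.

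\begin{proof}[Proof of Theorem~\ref{thm:core}]
(i) By Lemma~\ref{lem:retract}, $(M^\circ,F\iota,q\Phi)$ is a model equivalent to $(M,F,\Phi)$. The same construction shows that the latent MDP of a minimal model equals its own core, and so is reduced. Equivalence gives simulations in both directions, and Lemma~\ref{lem:iso} gives the isomorphism.

(ii) Apply Lemma~\ref{lem:iso} to $\Phi'F$ and $\Phi F'$.

(iii) The models $(M,\id,\id)$ and $(M^\circ,\iota,q)$ are equivalent, so we may evaluate policies in the latter. Given $\iota$, any policy is a policy for $M^\circ$. It reaches $g$ exactly when $u_h=q_h(g)$ and $\iota_h(q_h(g))=g$. Its success probability is thus at most $\Pb(\iota_h(q_h(g))=g)$ times the optimal probability of reaching $q_h(g)$. The stated policy attains this bound.

(iv) Let $M$ be a rigid core. By (i), an equivalent model $(M',F',\Phi')$ with no more states is minimal. By Lemma~\ref{lem:iso}, $\Phi'F$ is almost surely an isomorphism from $M$ to $M'$. Rigidity makes this isomorphism unique, so $\Mis(\Phi')=0$. If $M$ is not a rigid core, the twin models of the $k$ in Lemma~\ref{lem:swap} are equivalent. For them $\Phi'F=\tilde k$, which gives $\Mis(\Phi')\ge1/2$.
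\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

The minimum in \eqref{eq:delta} is over a finite-dimensional simplex, so it is attained. Part (i) then follows from Lemma~\ref{lem:swap}.

For a law $P$ of $(w,y,z)$, where $y$ and $z$ are trajectories, let
\[
B_t(P)=\min_{d}P(d(z_t)\ne y_t).
\]
This function is concave in $P$ and $1$-Lipschitz in total variation.

\begin{lemma}\label{lem:sep}
Let $P$ be the law of $(w,s,k(s))$, where $s$ is a trajectory of $M$. Let $Q$ be the law of $(w,k'(z),z)$, where $z$ is a trajectory of any MDP. Here $w\sim\nu$, and $k,k'$ are random sequences of maps independent of the actions and trajectories. Then $\TV(P,Q)\ge\Delta B_t(P)/2$ for every $t$.
\end{lemma}

\begin{proof}
Apply a fresh copy of $k'$ to the third coordinate. This turns $P$ into the law of $(w,s,j(s))$ with $j=k'k$. It turns $Q$ into a law that is symmetric in its last two coordinates. Hence
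\[
\TV\big(\mathrm{Law}(w,s,j(s)),\ \mathrm{Law}(w,j(s),s)\big)\le2\TV(P,Q).
\]
The event $j=\id$ contributes equally to the two laws on the left, so their distance is at least $\Delta\,\Pb(j\ne\id)$. Conditioning on $k'$ shows that $\Pb(j\ne\id)\ge\Pb(k'_tk_t(s_t)\ne s_t)\ge B_t(P)$.
\end{proof}

\begin{proof}[Proof of (ii)]
A \emph{hypothesis} is an encoder in $\gC$ together with kernels on its codes whose entries are multiples of $1/(nSH)$. The number of hypotheses is $m\le|\gC|(nSH+1)^{S^2AH}$. One of them, $h^*$, consists of $\Phi^*$ and a rounding of $M$ that changes trajectory laws by at most $1/n$ in total variation. Put
\[
\alpha=\frac{\rho\epsilon}{2SH},\qquad \gamma=\sqrt{\frac{\log(2Hm^2/\delta)}{2n}}\ \ge\ \frac1n .
\]
For $C$ large enough, the assumption on $n$ gives $12\gamma<\Delta\alpha$.

For each ordered pair of hypotheses $(h',h)$, with encoders $\Psi$ and $\Phi$, and each $t\ge1$, define two sets of laws of $(w,y,z)$.
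\begin{itemize}
\item $\mathcal Q$ contains the laws of $(w,k'(z),z)$, where $z$ follows the kernels of $h$ and $k'$ is any independent random sequence of maps.
\item $\mathcal P$ contains the laws of $(w,y,k(y))$ that have $B_t\ge\alpha$, where $y$ follows the kernels of $h'$ and $k$ is any independent random sequence of maps.
\end{itemize}
Both sets are compact and convex. If $\mathcal P$ is nonempty, the minimax theorem gives a function $\zeta$ with values in $[0,1]$ such that
\[
\min_{P\in\mathcal P}\E_P\zeta-\max_{Q\in\mathcal Q}\E_Q\zeta=\min_{P\in\mathcal P,\,Q\in\mathcal Q}\TV(P,Q).
\]
The learner rejects $h$ if, for some $h'$ and $t$, the empirical mean of $\zeta(w,\Psi(x),\Phi(x))$ exceeds $\max_{\mathcal Q}\E\zeta+2\gamma$. It returns a surviving encoder of smallest size. By Hoeffding's inequality, with probability at least $1-\delta$ all these empirical means are within $\gamma$ of their expectations. We work on this event.

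For $h=h^*$, the true law of $(w,\Psi(x),\Phi^*(x))$ is within $1/n$ of $\mathcal Q$, by taking $k'=\Psi F$. So $h^*$ survives.

Now let $h$ have encoder $\Phi$, and suppose that the true law of $(w,s,\Phi(x))$ has $B_t\ge2\alpha$. Consider the test with $h'=h^*$ and this $t$. The true law is within $1/n$ of $\mathcal P$, by taking $k=\Phi F$. Undoing the rounding moves any member of $\mathcal P$ by at most $1/n$. By Lemma~\ref{lem:sep}, the distance from $\mathcal P$ to $\mathcal Q$ is therefore at least
\[
\Delta(\alpha-1/n)/2-1/n\ge\Delta\alpha/2-2\gamma .
\]
The empirical mean exceeds $\max_{\mathcal Q}\E\zeta$ by at least $\Delta\alpha/2-4\gamma>2\gamma$, and $h$ is rejected.

Every surviving encoder thus has $B_t<2\alpha$ for all $t$. Its decoding error given any state is at most $2\alpha/\rho=\epsilon/(SH)$, and Lemma~\ref{lem:size} completes the proof.
\end{proof}

\begin{proof}[Proof of (iii)]
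Take the twin models of a $k$ that attains $\Delta$, and let $\gC$ consist of their two encoders. Their laws for one episode are at distance $\Delta/2$.

Suppose that one encoder $\Theta$ has misalignment at most $\rho/8$ in both models. The rendering $v\mapsto(v,v)$ has probability $1/2$ in both, so the two minimizing injections are the same sequence $c$. Let $E$ be the event that some frame has unequal coordinates and that $\Theta$ maps every frame to $c$ of its first coordinate. Any $k\ne\id$ moves some state, which is visited with probability at least $\rho$. So $E$ has probability at least $\rho/2-\rho/8$ in the first model. Since $c$ is injective, $E$ has probability at most $\rho/8$ in the second. This gives $\Delta/2\ge\rho/4$, contrary to the assumption.

A successful learner therefore distinguishes the two models with probability $2/3$. This requires $n\Delta/2\ge1/3$.
\end{proof}

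\subsection{Proof of Proposition~\ref{prop:ablate}}

\emph{Parts (a) and (d).} Let $e$ be uniform on $\{1,2\}$. In the first instance, $x_t=(e,s_t)$. The second instance is the same, except that $x_H=(2,-s_H)$ when $e=2$. An encoder with $\Mis<1/2$ is perfectly aligned on both environments, and no encoder has this property in both instances. A successful learner must therefore distinguish them. If $\eta=1/2$, the instances are equivalent, which proves (d).

For (a), the law of one frame differs between the instances only when $e=2$ and $t=H$. In that case the observed signs have opposite means of magnitude $m=\lambda^H\le1/2$. The divergence is $m\log\frac{1+m}{1-m}\le4m^2$. By the chain rule and Pinsker's inequality, total variation $1/3$ requires $4nm^2\ge2/9$.

\emph{Part (b).} Let $b$ be a uniform sign that is constant during the episode. For $t\ge1$, let $x_t=(s_t,b)$ and $z_t=b$. Then $\Mis=1$. All forward terms vanish, because the code is constant after the first step and $a_t$ is independent of $(s_t,b)$.

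\emph{Part (c).} Let $b$ be as above, and let $\tau$ be an independent random time with $\delta_t=\Pb(\tau\le t)$. For $t\ge1$ let $x_t=(s_t,z_t)$, where $z_t=s_t$ for $t<\tau$ and $z_t=b$ for $t\ge\tau$. Let $\Phi$ read the second coordinate. Its backward terms against $\Psi=\Phi$ are zero, so consider $\Psi=\Phi^*$.

For $t\ge1$, the action $a_t$ is independent of $(z_t,z_{t+1},s_{t+1})$, and the law of this triple is invariant under a global change of sign. The backward term therefore vanishes exactly when the signs $z_tz_{t+1}$ and $z_{t+1}s_{t+1}$ are uncorrelated. With $u=1-\delta_{t+1}$, we have
\[
\E[z_ts_{t+1}]=\lambda(1-\delta_t),\qquad\E[z_tz_{t+1}]=\lambda u+\delta_t,\qquad\E[z_{t+1}s_{t+1}]=u .
\]
The condition is $\lambda(1-\delta_t)=(\lambda u+\delta_t)u$, that is,
\[
\delta_t=\delta_{t+1}\,\frac{\lambda(1+u)}{\lambda+u}.
\]
Set $\delta_H=1/2$ and define the earlier values by this recursion. For $u\ge1/2$ the factor is at most $3\lambda/(2\lambda+1)<1$. So the $\delta_t$ increase with $t$, they define a law for $\tau$, and $\delta_1=e^{-\Omega(H)}$.

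The only nonzero backward term is $I(a_0;s_1|z_1)\le\mathcal H(s_1|z_1)$. It is at most the binary entropy of $\delta_1/2$, which is $e^{-\Omega(H)}$. On the other hand, $\Phi_HF_H$ is a constant map with probability $1/2$, so $\Mis(\Phi)\ge1/2$. \qed

\end{document}
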